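# Minimax Causal Inference with Double Negative Control Adjustment: The Price of Rare Confounder Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

A negative control exposure and a negative control outcome can together remove the bias due to a categorical unmeasured confounder. Shi et al. (2020) identified the average treatment effect (ATE) when the number of confounder levels is unknown, and constructed multiply robust estimators under parametric working models for the measured covariates. In this paper, we determine the best possible accuracy without working models. With $n$ observations, $d$ covariate strata, bridge functions of size at most $B$, and a margin $\lambda\lesssim B^{-2}$ in the rank condition, the minimax root mean squared error is of order

$$\min\Big\{1,\;B^2\Big(n^{-1/2}+\frac{\delta^2}{\max(\lambda,\delta)}\Big)\Big\},\qquad \delta^2=\frac{d}{n\log(ed)}.$$

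With a fixed margin, root-$n$ estimation tolerates order $\sqrt n\log n$ strata, as if there were no unmeasured confounding. If confounder levels may be rare, it tolerates only a bounded number, even when the confounder is binary and both negative controls are strong. The same formula gives the optimal rate when nuisance functions are learned with error $\delta$. For $s$-smooth laws with $p$ continuous covariates and no margin, the optimal rate is $(n\log n)^{-s/(2s+p)}$, so the ATE is nearly as hard to estimate as the entire distribution.

## 1 Introduction

Negative controls have long been used to detect unmeasured confounding in observational studies (Lipsitch et al., 2010). Miao et al. (2018) showed that a pair of them can also correct it. Shi et al. (2020) developed this idea for categorical variables, which are common in administrative health data. They required only that each negative control have at least as many levels as the confounder, together with a rank condition, and noted that the number of confounder levels is then the rank of an observable matrix. Because the rank condition concerns every covariate stratum, they handled the measured covariates through working models. They left the use of machine learning as an open problem.

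Much has since been learned about sufficient conditions for root-$n$ inference. Cui et al. (2024) and Kallus et al. (2021) obtained estimators whose bias is a product of the errors in two bridge functions. Bennett et al. (2022) treated bridge functions that are weakly identified or not unique. Wang et al. (2026) allowed weak proxies, provided the relevant singular value dominates the sampling error. These results do not say what is achievable when their conditions fail.

Without unmeasured confounding, that question has been answered. For covariates with $d$ levels, Zeng et al. (2024) proved the lower bound $n^{-1/2}+d/(n\log n)$, and Tan and Syrgkanis (2026) gave a matching estimator. When nuisance functions are learned with error $\varepsilon$, the optimal rate is $n^{-1/2}+\varepsilon^2$ (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). In both cases the price of the covariates is of second order.

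In this paper, we obtain matching upper and lower bounds for double negative control adjustment. The second-order price survives only if each confounder level is, in each stratum, either absent or common enough to be resolved. A level whose probability is comparable to the sampling error in its stratum cannot be seen in the rank, yet it contributes bias proportional to that probability. The price of the covariates is then of first order for every estimator. We determine the whole transition between these cases, including logarithmic factors and the dependence on the strength of the negative controls. The estimators attaining the bounds need neither the number of confounder levels nor a coarsening of the negative controls.

Our proofs use polynomial approximation and moment matching, following Lepski et al. (1999), Cai and Low (2011), and Wu and Yang (2016). Approximation on a region selected by a pilot sample is taken from Jiao et al. (2018). The new ingredients are a stable extension of the identifying functional across changes of rank, a latent variable model in which this functional has a pole, and constructions that remain sharp for every margin and every stratum size.

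Section 2 describes the model and the extension. Section 3 gives the minimax risk for categorical covariates. Section 4 treats continuous covariates and confidence intervals, and Section 5 concludes. Proofs are in the Appendix.

## 2 Identification and regularization

We observe $n$ independent copies of $(X,O)$, where $O=(Z,A,W,Y)$. The treatment $A$ and outcome $Y$ are binary. An outcome in $[0,1]$ can be replaced by a Bernoulli draw with that mean. The negative control exposure $Z$ and outcome $W$ have fixed numbers of levels $|Z|,|W|\ge2$. The unmeasured confounder is $U$, and the target is $\Delta=E[Y(1)-Y(0)]$. The notation incorporates the usual exclusions: $Z$ does not affect $Y$, and neither $Z$ nor $A$ affects $W$. Constants in $\lesssim$ and $\asymp$ depend only on $|Z|$ and $|W|$ unless stated otherwise.

**Assumption 1.** Consistency and latent ignorability: $Y=Y(A)$, and $(Z,A)\perp\!\!\!\perp (Y(a),W)\mid (U,X)$ for $a=0,1$.

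**Assumption 2.** Strength $B\ge4$: for each $a$ and almost every $x$ there are vectors $h\in\mathbb R^{|W|}$ and $q\in\mathbb R^{|Z|}$, of Euclidean norm at most $B$, such that
$$E[h(W)\mid U,x]=E[Y(a)\mid U,x],\qquad E[\mathbb 1(A=a)q(Z)\mid U,x]=1 .$$

**Assumption 3.** Margin $\lambda\in[0,1]$: for each $a$ and almost every $x$, every nonzero singular value of the matrix $[P(Z=z,A=a,W=w\mid x)]_{z,w}$ is at least $\lambda$.

Assumption 3 is vacuous when $\lambda=0$. It allows the rank to be unknown and to vary with $x$.

**Remark 1.** These assumptions quantify the rank condition of Shi et al. (2020). Suppose $U$ is categorical, and the matrices $P(W\mid U,x)$ and $P(Z,A=a\mid U,x)$ have full column rank with smallest singular values at least $\sigma$. Then Assumption 2 holds whenever $B\ge\sqrt{|U|}/\sigma$, whatever the distribution of $U$. The matrix in Assumption 3 equals
$$P(Z,A=a\mid U,x)\,\mathrm{diag}\{P(U\mid x)\}\,P(W\mid U,x)^{\mathsf T}.$$
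If $\pi_x$ is the probability of the rarest level present in stratum $x$, its smallest nonzero singular value lies between $\sigma^2\pi_x$ and $\pi_x$. Thus $B$ describes how well the negative controls measure $U$, and, for controls of given quality, $\lambda$ describes how rare a level of $U$ may be.

### 2.1 Identification

For an array $\theta$ indexed by $(z,a,w,y)$, let $|\theta|$ be its $\ell_1$ norm. Define the matrix and vectors
$$M_a(\theta)=\Big[\sum_y\theta(z,a,w,y)\Big]_{z,w},\quad b_a(\theta)=\Big[\sum_w\theta(z,a,w,1)\Big]_z,\quad f(\theta)=\Big[\sum_{z,a,y}\theta(z,a,w,y)\Big]_w ,$$
and put
$$\Lambda_a(h,q;\theta)=q^{\mathsf T}b_a(\theta)+f(\theta)^{\mathsf T}h-q^{\mathsf T}M_a(\theta)h .$$
This is the integral against $\theta$ of the doubly robust score
$$S_a(O;h,q)=\mathbb 1(A=a)q(Z)\{Y-h(W)\}+h(W).$$

Let $\mathcal C$ be the cone of nonnegative arrays with the following two properties for $a=0,1$. The equations $M_ah=b_a$ and $M_a^{\mathsf T}q=f$ have solutions of norm at most $B$, and the nonzero singular values of $M_a$ are at least $\lambda|\theta|$. On $\mathcal C$ put $\psi_a(\theta)=q^{\mathsf T}M_ah$ and $\psi=\psi_1-\psi_0$. Write $P_x$ for the law of $O$ given $X=x$. The first lemma collects known facts (Shi et al., 2020; Kallus et al., 2021; Cui et al., 2024).

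**Lemma 1.** On $\mathcal C$, the value $\psi_a$ does not depend on the solutions chosen, and for all vectors $h',q'$,
$$\Lambda_a(h',q';\theta)-\psi_a(\theta)=-(q'-q)^{\mathsf T}M_a(\theta)(h'-h).\tag{1}$$
Under Assumptions 1–3, $P_X\in\mathcal C$ almost surely and $\Delta=E[\psi(P_X)]$.

### 2.2 A stable extension of the identifying functional

An estimated array $\theta'$ need not belong to $\mathcal C$. Let $M'$ be $M_a(\theta')$ with its singular values below $\lambda|\theta'|/2$ set to zero. Let $\hat h_a$ and $\hat q_a$ be the least-norm minimizers of
$$\|M'h-b_a(\theta')\|\quad\text{over }\|h\|\le2B,\qquad \|M'^{\mathsf T}q-f(\theta')\|\quad\text{over }\|q\|\le 2B .$$
Define $\Phi_a(\theta')=\Lambda_a(\hat h_a,\hat q_a;\theta')$ and $\Phi=\Phi_1-\Phi_0$. For $m\ge0$ let
$$\omega_m(t)=\min\{t,\;t^2/(\lambda m)\},$$
with $\omega_m(t)=t$ when $\lambda m=0$.

**Lemma 2.** Let $\theta\in\mathcal C$ have mass $m=|\theta|$ and least-norm solutions $h_a,q_a$. For every array $\theta'$,
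$$|\Lambda_a(\hat h_a,\hat q_a;\theta)-\psi_a(\theta)|\lesssim B^2\omega_m(|\theta'-\theta|),\tag{2}$$
$$|\Phi_a(\theta')-\Lambda_a(h_a,q_a;\theta')|\lesssim B^2\omega_m(|\theta'-\theta|).\tag{3}$$

The function $\Lambda_a(h_a,q_a;\cdot)$ is linear and equals $\psi_a(\theta)$ at $\theta$. Hence $\psi$ is Lipschitz on $\mathcal C$ for every margin, while the bound on its curvature is of order $B^2/(\lambda m)$.

## 3 Minimax estimation with categorical covariates

### 3.1 The minimax risk

For a model $\mathcal P$ let
$$\mathcal R(\mathcal P)=\inf_{\hat\Delta}\sup_{P\in\mathcal P}\{E_P(\hat\Delta-\Delta)^2\}^{1/2},$$
and define
$$\rho_n(\varepsilon)=\min\Big\{1,\;B^2\Big(n^{-1/2}+\frac{\varepsilon^2}{\max(\lambda,\varepsilon)}\Big)\Big\}.$$
Let $\mathcal P_d$ consist of all laws satisfying Assumptions 1–3 with $X\in\{1,\dots,d\}$. The distribution of $X$ is unrestricted, and $U$ need not be categorical.

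**Theorem 1.** There is an absolute constant $c_0>0$ such that, for all $n,d\ge1$, $B\ge4$ and $0\le\lambda\le c_0/B^2$,
$$\mathcal R(\mathcal P_d)\asymp\rho_n(\delta),\qquad \delta=\Big\{\frac{d}{n\log(ed)}\Big\}^{1/2}.$$
The upper bound holds for every $\lambda\in[0,1]$. The lower bound holds in the submodel where $U,Z,W$ are binary, every $M_a(P_x)$ is invertible, and $P(Z=z,A=a\mid U,X)\ge1/8$.

For fixed $B$ and $\delta\le1$, the two extreme cases are as follows.

| Margin | Minimax root mean squared error | Root-$n$ estimation is possible if and only if |
|---|---|---|
| fixed $\lambda>0$ | $n^{-1/2}+d/\{n\log(ed)\}$ | $d=O(\sqrt n\log n)$ |
| $\lambda=0$ | $[d/\{n\log(ed)\}]^{1/2}$ | $d=O(1)$ |

The first row is the rate under no unmeasured confounding. Given a margin, an unknown and varying number of confounder levels therefore costs only a constant factor.

**Remark 2.** The second row is not caused by weak negative controls or poor overlap. When $B=4$, the least favorable laws satisfy all the identifying assumptions of Shi et al. (2020), and the quantity $\sigma$ of Remark 1 is bounded below by an absolute constant. The only small quantity is the probability of one level of $U$.

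### 3.2 An estimator that attains the bound

We first describe how to estimate $F(\theta)$, for a function $F$ on $[0,\infty)^D$, from two independent vectors $N,N'$ with independent $\mathrm{Poisson}(\nu\theta_i)$ coordinates. Constants in this construction depend only on $D$.

Fix a smooth even function $\chi$ equal to one on $[-1,1]$ and zero outside $(-2,2)$. For an integer $L\ge1$ let $K_L(t)=(2\pi)^{-1}\sum_{j\in\mathbb Z}\chi(j/L)\cos(jt)$. Parameterize an interval $I$ with left endpoint $x_0$ by $x(t)=x_0+|I|(1-\cos t)/2$, and put
$$(VF)\{x(t)\}=\int_{-\pi}^{\pi}K_L(t')F\{x(t+t')\}\,dt' .$$
This smoothly truncated Chebyshev series is a polynomial of degree less than $2L$. It equals $F$ when $F$ is affine. On a box, we apply $V$ in each coordinate.

From the pilot counts compute $\tilde\theta=N'/\nu$ and $\tilde r=(|\tilde\theta|L/\nu)^{1/2}+L/\nu$. Form $VF$ on the box with sides $[(\tilde\theta_i-\Gamma\tilde r)_+,\tilde\theta_i+\Gamma\tilde r]$, where $\Gamma$ is a large constant. The estimator $T_F$ is obtained from this polynomial by replacing each power $\theta_i^k$ with its unbiased estimator $N_i(N_i-1)\cdots(N_i-k+1)/\nu^k$.

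**Lemma 3.** Let $m=|\theta|$. Suppose that $F$ is Borel and that some affine function $\ell$ satisfies $|F(\theta')-\ell(\theta')|\le\omega_m(|\theta'-\theta|)$ for all $\theta'\ge0$. Then, for a constant $C$,
$$T_F=\ell(N/\nu)+R,\qquad |ER|\lesssim\gamma,\qquad ER^2\le C^L\gamma^2,$$
where
$$\gamma=\min\Big\{\Big(\frac m{\nu L}\Big)^{1/2}+\frac1{\nu L},\;\frac1{\nu\lambda L}\Big\}.$$

To estimate $\Delta$, take $\nu=n/4$ and draw two disjoint subsamples whose sizes are independent $\mathrm{Poisson}(\nu)$ variables. Return zero if these sizes sum to more than $n$. Otherwise compute $T_\Phi$ from the two contingency tables in each stratum, and sum over strata. We choose $L\asymp\log(ed)$ with a constant small enough that $C^L\lesssim\sqrt d$. This estimator, truncated to $[-1,1]$, attains the bound in Theorem 1.

**Corollary 1.** Let $B$ be fixed and $d/\log(ed)=o(\lambda\sqrt n)$. There is an estimator such that, uniformly over $\mathcal P_d$,
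$$\hat\Delta=\mathbb P_n\{S_1(O;h_{1,X},q_{1,X})-S_0(O;h_{0,X},q_{0,X})\}+o_p(n^{-1/2}),$$
where $\mathbb P_n$ is the sample average and $h_{a,x},q_{a,x}$ are the least-norm solutions at $P_x$.

When $|Z|=|W|=|U|$ and the matrices are invertible, the centered score is the efficient influence function of Shi et al. (2020), in the form given by Cui et al. (2024). Their efficiency bound can thus be attained with $o(\sqrt n\log n)$ strata and no working model, provided the margin is fixed.

## 4 Continuous covariates and confidence intervals

### 4.1 Nuisance functions estimated by machine learning

We use the structure-agnostic formulation of Balakrishnan et al. (2023). A pilot estimate $\hat P_x$ of $P_x$ has been trained on separate data and is regarded as fixed. Let $\mathcal P(\hat P,\varepsilon)$ consist of the laws satisfying Assumptions 1–3 and $E|\hat P_X-P_X|^2\le\varepsilon^2$.

**Theorem 2.** Let $n^{-1/2}\le\varepsilon\le1$ and $0\le\lambda\le c_0/B^2$. For every covariate space and every pilot,
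$$\mathcal R\{\mathcal P(\hat P,\varepsilon)\}\lesssim\rho_n(\varepsilon).$$
The bound is attained by averaging $S_1-S_0$, with $\hat h_a,\hat q_a$ computed from $\hat P_X$ as in Section 2.2, and truncating to $[-1,1]$. Conversely, with $X$ uniform on $[0,1]$, there is a pilot for which $\mathcal R\{\mathcal P(\hat P,\varepsilon)\}\gtrsim\rho_n(\varepsilon)$.

For fixed $B$, a root-$n$ rate can be guaranteed exactly when
$$\varepsilon\lesssim\max(\lambda^{1/2}n^{-1/4},\,n^{-1/2}).$$
The familiar $n^{-1/4}$ condition therefore requires a fixed margin. When $\lambda=0$, (3) shows that the plug-in estimator $\mathbb P_n\Phi(\hat P_X)$ is already rate optimal. No doubly robust, multiply robust or higher-order correction improves its worst-case rate.

### 4.2 Smooth dependence on the covariates

Let $s,p\ge1$ be integers. Let $\mathcal S$ consist of the laws satisfying Assumptions 1 and 2 for which $X\in[0,1]^p$ and the joint density $\theta(x)$ of $(X,O)$ has weak derivatives with $\sum_{|k|=s}\int|\partial^k\theta(x)|\,dx\le1$.

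**Theorem 3.** For $n\ge2$, with constants depending also on $B,s,p$,
$$\mathcal R(\mathcal S)\asymp(n\log n)^{-s/(2s+p)} .$$

This differs only by a logarithm from the usual rate for estimating the whole density. The same rate governs estimation of the $L_1$ norm of a smooth function (Han et al., 2020).

### 4.3 Two further limits

One might hope to verify the margin from the data, or to dispense with it by assuming that the entire latent model is smooth. Neither restores root-$n$ inference in general.

**Proposition 1.** Let $\lambda=0$.

(a) Suppose a confidence interval has coverage at least $0.95$ throughout $\mathcal P_d$. There is a law without unmeasured confounding under which its length is at least a constant times $\min(1,d^{1/4}n^{-1/2})$ with probability at least $0.7$.

(b) Suppose Assumptions 1 and 2 hold, $X$ is uniform on $[0,1]^p$, and $U$ is a fair coin independent of $X$. Suppose also that all conditional probabilities of $(Z,A)$ and of $(W,Y(a))$ given $(U,X)$ have derivatives in $x$ through order $s$ bounded by one. The minimax risk over this model is at least a constant, depending on $s$ and $p$, times $n^{-2s/(4s+p)}$.

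## 5 Final remarks

The rank condition for double negative control adjustment combines two requirements with different statistical consequences. Weak negative controls multiply the error by $B^2$. Rare confounder levels change the effect of the measured covariates from second order to first order. Adding covariates can make the second problem worse, since a covariate that predicts $U$ well makes some of its levels rare within strata.

The results have several limitations. The estimators use $B$ and $\lambda$, and adaptation to an unknown margin is not addressed. The numbers of levels of $Z$ and $W$ are fixed. The estimator of Section 3.2 is designed to establish the rate, and its constants may be large. Finally, Proposition 1 gives lower bounds only, and we do not claim that they are attained.

## Appendix

### A.1 Proofs of Lemmas 1 and 2

**Lemma 1.** Substituting $b_a=M_ah$ and $f=M_a^{\mathsf T}q$ gives (1). Applying (1) to a second pair of solutions shows that $\psi_a$ is well defined. Conditioning on $U$ and using Assumption 1 shows that the vectors in Assumption 2 solve both equations at $P_x$. Finally, $E[Y(a)\mid x]=f^{\mathsf T}h=q^{\mathsf T}M_ah$. ∎

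**Lemma 2.** Suppress $a$, and write $M=M(\theta)$, $b'=b(\theta')$ and $t=|\theta'-\theta|$.

If $t\ge\lambda m/4$, truncation changes $M(\theta')$ by at most $\lambda(m+t)/2\le3t$ in operator norm. If $t<\lambda m/4$, the threshold lies between $3\lambda m/8$ and $5\lambda m/8$. By Weyl's inequality, truncation then removes only singular values at most $t$, and those retained exceed $3\lambda m/4$. In both cases $\|M'-M\|\le4t$.

It follows that $\|b'-M'h\|\le5Bt$. Since $h$ is feasible, $\|b'-M'\hat h\|\le5Bt$. Together with the same argument for $q$, this gives
$$\|M(\hat h-h)\|+\|M^{\mathsf T}(\hat q-q)\|\lesssim Bt .$$
The right side of (1) at $(\hat h,\hat q)$ is therefore $O(B^2t)$. Writing $M=MM^+M$, with $M^+$ the Moore–Penrose inverse, shows that it is also $O\{B^2t^2/(\lambda m)\}$. This proves (2).

By linearity in the array, the left side of (3) is at most the left side of (2) plus a constant times
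$$Bt\,(\|\hat h-h\|+\|\hat q-q\|).\tag{4}$$
This is $O(B^2t)$, which suffices when $t\ge c\lambda m$ for a small constant $c<1/4$.

Suppose $t<c\lambda m$. The least-norm solution has the form $h=M^{\mathsf T}v$ with $\|v\|\le B/(\lambda m)$. Hence
$$M'^+b'-h=M'^+(b'-M'h)-(I-M'^+M')(M-M')^{\mathsf T}v$$
has norm $O\{Bt/(\lambda m)\}$. For small $c$ this norm is at most $B$, so $M'^+b'$ is feasible and equals $\hat h$. The same argument applies to $\hat q$. Thus (4) is $O\{B^2t^2/(\lambda m)\}$. ∎

### A.2 Proof of Lemma 3

Since $V\ell=\ell$, the remainder $R$ is, given $N'$, the unbiased estimator of $H(\theta)$, where $H=V(F-\ell)$. Put
$$r=(mL/\nu)^{1/2}+L/\nu,\qquad \zeta=\{m/(\nu L)\}^{1/2}+1/(\nu L),\qquad G=1+|\tilde\theta-\theta|/\tilde r .$$
Considering $m\ge1/(\nu L)$ and $m<1/(\nu L)$ separately gives $\omega_m(\zeta)\lesssim\gamma$. Also, $r\le L^2\zeta$, and $\omega_m(kt)\le k^2\omega_m(t)$ for $k\ge1$.

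*The pilot box.* By Bernstein's inequality for Poisson variables,
$$|\tilde\theta-\theta|\lesssim(mu/\nu)^{1/2}+u/\nu$$
with probability at least $1-2De^{-u}$. Since $m\le|\tilde\theta|+|\tilde\theta-\theta|$, the same bound holds on this event with $|\tilde\theta|$ in place of $m$. Taking $u$ to be a multiple of $L$ gives a constant $C_1$ such that
$$P(G>g)\le C_1e^{-gL/C_1}\qquad(g\ge C_1).\tag{5}$$
The inequality $|\tilde r-r|\le(|\tilde\theta-\theta|L/\nu)^{1/2}$ also gives $\tilde r\le3Gr$ and $r\le2G\tilde r$.

*The second moment.* Poisson summation gives
$$|K_L(t)|\lesssim L(1+L|t|)^{-6}\qquad(|t|\le\pi),\tag{6}$$
so $V$ is bounded in supremum norm, uniformly in $L$. Every point of the box is within $O(\Gamma G^2r)$ of $\theta$. Consequently $|H|\lesssim\Gamma^2G^4L^4\gamma$ on the box.

A polynomial of degree $k$ bounded by one on $[-1,1]$ is bounded by $(1+2|z|)^k$ at every complex $z$. Consider the complex polydisc of radius $2r$ about $\theta$. Each side of the box has length at least $\Gamma\tilde r$, and each coordinate of the polydisc is within $(\Gamma+5G)\tilde r$ of the corresponding midpoint. On the polydisc, $|H|$ is therefore at most $\{20(1+G/\Gamma)\}^{2DL}$ times its supremum on the box.

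Orthogonality of the Poisson–Charlier polynomials gives, in multi-index notation,
$$E(R^2\mid N')=\sum_k\frac{\{\partial^kH(\theta)\}^2\,\theta^k}{k!\,\nu^{|k|}} .$$
We apply Cauchy's estimates on the polydisc. Only terms with all $k_i<2L$ occur, so $k_i!\le(2L)^{k_i}$. Moreover, $2L\theta_i/\{\nu(2r)^2\}\le1/2$. Summing geometric series yields
$$E(R^2\mid N')\lesssim\Gamma^4G^8L^8\{20(1+G/\Gamma)\}^{4DL}\gamma^2.\tag{7}$$

Fix $\Gamma\ge2C_1(4D\log20+1)$, which also exceeds $16DC_1$. Then $G^8(1+G/\Gamma)^{4DL}\lesssim e^{GL/(2C_1)}$. By (5) and (7),
$$E(R^2;G>\Gamma)\lesssim L^8\,20^{4DL}e^{-\Gamma L/(2C_1)}\gamma^2\lesssim\gamma^2.\tag{8}$$
On $\{G\le\Gamma\}$, (7) is at most $C^L\gamma^2$. This proves the second moment bound.

*The bias.* On $\{G\le\Gamma\}$ the box contains $\theta$ and has sides of length $O(r)$. Write $\theta_i=x(t_i)$ on its side $I$. Since $I\subset[0,\infty)$,
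$$|x(t_i+t')-\theta_i|\le\min\{|I|,(\theta_i|I|)^{1/2}\}\,|t'|+|I|\,t'^2 .$$
Considering $m\ge L/\nu$ and $m<L/\nu$ separately shows that
$$\min\{r,(mr)^{1/2}\}/L+r/L^2\lesssim\zeta .$$
By (6), the displacement and its square thus have integrals $O(\zeta)$ and $O(\zeta^2)$ against $|K_L|$. The hypothesis on $F-\ell$ gives $|H(\theta)|\lesssim\omega_m(\zeta)\lesssim\gamma$. The event $\{G>\Gamma\}$ contributes $O(\gamma)$ by (8) and the Cauchy–Schwarz inequality. ∎

### A.3 Proofs of the upper bounds and Corollary 1

**Theorem 1.** We may assume $\delta\le1$. The two Poisson sample sizes sum to more than $n$ with probability $O(1/n)$, so it suffices to work with Poisson counts. These are independent across strata.

Let $m_x=P(X=x)$ and $\theta_x=m_xP_x$, so that $\Delta=\sum_x\psi(\theta_x)$. By Lemmas 2 and 3 and the linearity of $T_F$ in $F$, the estimator equals
$$\sum_x\ell_x(N_x/\nu)+\sum_xR_x.\tag{9}$$
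Here $\ell_x$ is linear, has coefficients $O(B^2)$, and satisfies $\ell_x(\theta_x)=\psi(\theta_x)$. The first sum has mean $\Delta$ and variance $O(B^4/n)$. The second has second moment at most a constant times
$$B^4\Big\{\Big(\sum_x\gamma_x\Big)^2+\sqrt d\sum_x\gamma_x^2\Big\}.$$
The first bound in the definition of $\gamma_x$, with $\sum_xm_x=1$ and $\sum_x\sqrt{m_x}\le\sqrt d$, makes the braces $O(\delta^2)$. The second makes them $O(\delta^4/\lambda^2)$. ∎

**Corollary 1.** Take $2\nu=n-n^{2/3}$, and average the two estimators obtained by exchanging the roles of the subsamples. Their total size $n'$ is at most $n$ with probability tending to one. By (9), the average equals $(2\nu)^{-1}$ times the sum of $S_1-S_0$ over these $n'$ observations, plus $O_p(\delta^2/\lambda)=o_p(n^{-1/2})$. Multiply it by $2\nu/n'$. The scores are bounded and $n'/n\to1$ in probability, so their averages over $n'$ and over $n$ observations differ by $o_p(n^{-1/2})$. ∎

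**Theorem 2.** The estimated score is $O(B^2)$, so its average has variance $O(B^4/n)$. By (2), the bias is at most a constant times
$$B^2E\,\omega_1(|\hat P_X-P_X|)\le B^2\min(\varepsilon,\varepsilon^2/\lambda).$$
This is the claimed bound. ∎

**Theorem 3.** Take $\lambda=0$. By Lemma 2, $\psi$ is Lipschitz on $\mathcal C$. It therefore has a Lipschitz extension $\bar\psi$ to all real arrays.

Divide $[0,1]^p$ into $d=J^p$ equal cubes, with $J\asymp(n\log n)^{1/(2s+p)}$, so that $\delta\asymp J^{-s}$. Divide each cube $Q$ into $s^p$ equal subcubes, and let $v$ be the vector of integrals of $\theta$ over them. There is a unique array of polynomials $\theta_v$, of degree less than $s$ in each variable, with these integrals. In one dimension this follows by interpolating the primitive, and the general case is a tensor product.

The linear map $v\mapsto\theta_v$ satisfies $\int_Q|\theta_v|\lesssim|v|$. Thus $\theta\mapsto\theta_v$ is bounded on $L_1(Q)$ and reproduces polynomials of degree less than $s$. The Bramble–Hilbert lemma gives
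$$\int_Q|\theta-\theta_v|\lesssim J^{-s}\sum_{|k|=s}\int_Q|\partial^k\theta| .$$
Hence $F_Q(v)=\int_Q\bar\psi\{\theta_v(x)\}\,dx$ is Lipschitz in $v$, and its sum over cubes is within $O(J^{-s})$ of $\Delta$.

Apply Lemma 3 to each $F_Q$, using the subcube counts and taking $\ell$ to be the constant $F_Q(v)$. The calculation for Theorem 1 bounds the error in estimating the sum by $O(\delta)$. ∎

### A.4 Tools for the lower bounds

We use two levels each of $Z$ and $W$, and recode $z,a,w,y$ as $\pm1$. Effects remain on the original scale of $Y$. Put $\kappa=1/64$ and $b=B/4\ge1$, and define
$$Q_{t,\beta_1,\beta_2}(z,a,w,y)=\tfrac1{16}(1+t\,zw+\beta_1\,zy+\beta_2\,aw).$$

**Lemma 4.** Suppose $0<|t|\le\kappa$, $|\beta_i|\le b|t|$ and $\beta_i^2\le\kappa|t|$ for $i=1,2$. Then $Q_{t,\beta_1,\beta_2}$ is the observed law of a model with binary $U$ satisfying Assumptions 1 and 2. In this model $P(z,a\mid U)\ge1/8$, both singular values of each $M_a$ are at least $|t|/5$, and the treatment effect is $-\beta_1\beta_2/t$.

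*Proof.* Let $U$ be Bernoulli with variance $v$, and let $\bar U=U-EU$. Given $U$, generate the exposures independently of $W$ and the potential outcomes, with
$$\begin{aligned}P(z,a\mid U)&=\tfrac14\{1+\bar U(\alpha_Zz+\alpha_Aa)\},\\ P\{W=w,Y(a)=y\mid U\}&=\tfrac14\{1+\bar U(\alpha_Ww+\alpha_Yy)+\tau ay\}.\end{aligned}\tag{10}$$
The law of $W$ does not depend on $a$, so the potential outcomes can be taken independent given $(W,U)$. The treatment effect is $\tau$. If $\tau=-v\alpha_A\alpha_Y$, multiplying the two expressions and averaging over $U$ gives $Q_{t,\beta_1,\beta_2}$ with
$$t=v\alpha_Z\alpha_W,\qquad\beta_1=v\alpha_Z\alpha_Y,\qquad\beta_2=v\alpha_A\alpha_W .$$

To solve these equations, let $\beta=\max_i|\beta_i|$ and take
$$\alpha_W=\tfrac14\min(1,|t|/\beta),\quad\alpha_Z=\mathrm{sign}(t)\,\alpha_W,\quad\alpha_Y=\beta_1\alpha_W/t,\quad\alpha_A=\beta_2\alpha_Z/t .$$
Then $v=16\max(|t|,\beta^2/|t|)\le1/4$ and $\tau=-\beta_1\beta_2/t$. All four loadings are at most $1/4$ in absolute value and $|\tau|\le\kappa$. Thus (10) defines probabilities, and $P(z,a\mid U)\ge1/8$.

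The equations in Assumption 2 are solved by
$$h(w)=\tfrac12\{1+\tau a+(\alpha_Y/\alpha_W)w\},\qquad q(z)=2\{1-(\alpha_A/\alpha_Z)az\},\tag{11}$$
whose norms are at most $4b=B$. Finally, $M_a$ is orthogonally equivalent to $\frac14\begin{pmatrix}1&\beta_2a\\0&t\end{pmatrix}$, whose smaller singular value is at least $|t|/5$. ∎

The next lemma supplies priors with matching moments that separate $1/u$. Its asymmetric support is what allows both small and large strata to be treated at once.

**Lemma 5.** There are absolute constants $\eta_0,c,C>0$ with the following property. For each integer $L\ge1$ and each $0<\eta\le\eta_0$, let $u_*=CL(1+\eta L)$. There are probability measures $\Pi_0,\Pi_1$ on
$$\{u:\ 1\le|u|\le u_*,\ u\ge-1/(2\eta)\}$$
whose first $L$ moments agree, whose second moments are at most $C$, and for which $|\int u^{-1}\,d(\Pi_1-\Pi_0)|\ge c$.

*Proof.* Let $N=8L$, and let $j$ be an integer with $4\le j\le N/2$. For $-j\le y\le N-j$ put
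$$\phi_y=\frac{\pi(j+y)}N,\qquad u(y)=KN\,\frac{\cos\phi_0-\cos\phi_y}{\sin\phi_0},\qquad g(y)=1+\frac{y_+}j .$$
The product formula for a difference of cosines gives
$$|u(y)-u(y')|\asymp K|y-y'|\,g(y),\qquad y'\in\{0,\pm1,\pm2\}.\tag{12}$$
Fix the absolute constant $K$ so that $|u(y)|\ge1$ whenever $|y|\ge1/2$.

The function $\cos(N\phi_y)$ is a polynomial $T$ of degree $N$ in $u(y)$. It equals $\pm1$ at integers $y$, and its zeros are at the half-integers. At such a zero,
$$|T'|=\frac{\sin\phi_0}{K\sin\phi_y}\gtrsim\frac1{g(y)}.$$

Let $P(u)=T(u)\prod_{y'=\pm1,\pm2}\{u-u(y')\}$, and give each of its $N+4$ simple zeros the weight $w(u)=1/P'(u)$. The partial fraction expansion of $1/P$ gives
$$\sum w(u)u^k=0\quad(0\le k\le N+2),\qquad\Big|\sum\frac{w(u)}u\Big|=\frac1{|P(0)|}\asymp1 .$$
By (12), $|w(u)|u^2\lesssim y^{-2}$ at the half-integers, and $|w(u)|u^2\lesssim1$ at the other four zeros. Since all zeros have $|u|\ge1$,
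$$1\lesssim\sum|w(u)|\le\sum|w(u)|u^2\lesssim1 .$$
Let $\Pi_1$ and $\Pi_0$ be the normalized positive and negative parts of $w$, which have equal mass.

By (12), the support extends $O(j)$ to the left of zero and $O\{N(1+N/j)\}$ to the right. Take $j=\min(N/2,\lfloor c'/\eta\rfloor)$ for a small absolute constant $c'$, and $\eta_0=c'/4$. ∎

We also use three standard facts.

*(i) Two priors.* Suppose that, for $i=0,1$, a prior gives probability at least $0.9$ to laws in the model with $\Delta\in I_i$, where the intervals $I_0,I_1$ are at distance $g$. If the two mixture distributions of the data are within total variation $0.1$, then $\mathcal R\gtrsim g$. Indeed, the test that selects the interval nearer to $\hat\Delta$ has error probabilities summing to at least $0.9$, and each is at most $0.1+4\sup E(\hat\Delta-\Delta)^2/g^2$.

The data may instead be a Poisson process with intensity $10n\theta$, where $\theta$ has total mass at least one and its normalization is the law of $(X,O)$. With probability at least $0.99$, such a process supplies $n$ independent observations.

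*(ii) Poisson mixtures.* Consider Poisson processes with intensities $(1+ug)\,d\mu$, and let $S=\int g^2d\mu$. Their likelihood ratios against $u=0$ have inner products $\exp(uu'S)$. If two priors on $[-R,R]$ have the same first $L$ moments, the squared $L_2$ distance between their mixed likelihood ratios is at most
$$4\sum_{k>L}\frac{(R^2S)^k}{k!}.$$
When $R^2S\le L/200$, the total variation distance is therefore at most $e^{-2L}$. With $L=\lceil\log(ed)\rceil$ and at most $d$ independent such processes, it is at most $1/d$.

*(iii) Centered perturbations* (Ingster and Suslina, 2003). Let a random law have density $1+\sum_{j=1}^dg_j$ with respect to $P_*$. Suppose the $g_j$ are independent, have prior mean zero, are supported on fixed disjoint sets, and satisfy $\int g_j\,dP_*=0$ and $\int g_j^2\,dP_*\le S$. With $g_j'$ an independent copy of $g_j$, Hoeffding's lemma shows that the $n$-sample mixture satisfies
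$$1+\chi^2=E\Big(1+\sum_j\int g_jg_j'\,dP_*\Big)^n\le\exp(dn^2S^2/2).$$

### A.5 Proofs of the lower bounds

Put $t_*=\kappa/(3b^2)$ and $\eta_*=\min\{\eta_0,1/(2b^2)\}$. Choose $c_0$ so that $\lambda\le c_0/B^2$ implies $5\lambda\le t_*$ and $640\lambda\le\eta_*$. Below, $c$ denotes a sufficiently small constant.

**The parametric term.** Let $\beta=bt_*$ and $\xi=\min(t_*,c/\sqrt n)$. Compare the laws $Q_{t_*,\beta,\beta}$ and $Q_{t_*+\xi,\beta,\beta}$, neither depending on $x$. Both belong to the model by Lemma 4. Their effects differ by at least $b^2\xi/2$, while their chi-squared divergence is $O(\xi^2)$. By (i),
$$\mathcal R\gtrsim\min(1,B^2/\sqrt n).\tag{13}$$

**Theorem 1.** For bounded $d$, (13) suffices, so assume that $d$ exceeds a large absolute constant. Set
$$L=\lceil\log(ed)\rceil,\qquad\eta=\min\{\max(640\lambda,\delta),\eta_*\},\qquad m_0=\min\Big(\frac1d,\frac c{n\eta^2L}\Big),$$
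and let $\beta_0=b\kappa\eta$. Give stratum $d$ the array $Q_{\kappa,0,0}$. Give each stratum $x<d$ the array
$$\theta(u_x)=m_0\,Q_{0,\beta_0,\beta_0}+m_0\,\eta u_x\,Q_{\kappa,0,0},$$
where the $u_x$ are independent draws from the measure $\Pi_i$ of Lemma 5. Normalize by the total mass $m_+\ge1$.

The array $\theta(u)$ has mass $m_0(1+\eta u)\ge m_0/2$. Its conditional law is $Q_{t,\beta,\beta}$ with
$$t=\frac{\kappa\eta u}{1+\eta u},\qquad\beta=\frac{\beta_0}{1+\eta u}.$$
Since $|u|\ge1$ and $\eta u\ge-1/2$, we have
$$\kappa\eta/2\le|t|\le\kappa,\qquad|\beta/t|\le b,\qquad\beta^2/|t|\le2b^2\kappa\eta\le\kappa .$$
Lemma 4 applies, and the margin is at least $\eta/640\ge\lambda$. Every law generated in this way lies in the submodel stated in the theorem, and
$$\Delta=-b^2\kappa\eta\,m_0(d-1)\,\frac{\bar v}{m_+},\qquad\bar v=\frac1{d-1}\sum_{x<d}\frac1{u_x}.$$

Both $\bar v$ and $m_+$ have variance $O(1/d)$, and $|\bar v|\le1$. The mean of $m_+$ is bounded and is the same under both priors. The means of $\bar v$ differ by a constant. Thus $\Delta$ concentrates, as required in (i), in two intervals separated by a constant times
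$$B^2\eta\,m_0d\asymp B^2\min(\eta,\delta^2/\eta).\tag{14}$$

Apply (ii) in each stratum, with reference intensity $10n\theta(u_*)$ and parameter $u-u_*\in[-2u_*,0]$. All entries of the two $Q$ arrays lie in $[1/32,1/8]$, so
$$S\lesssim\frac{nm_0\eta^2}{1+\eta u_*}.$$
Considering $\eta L\le1$ and $\eta L>1$ separately gives $u_*^2/(1+\eta u_*)\lesssim L^2$. Hence
$$(2u_*)^2S\lesssim nm_0\eta^2L^2\le cL .$$
By (i) and (ii), (14) is a lower bound for the risk, up to a constant.

If $\delta\le\eta_*$, (14) is of order $B^2\delta^2/\max(\lambda,\delta)$. If $\delta>\eta_*$, it is of order one. Combining this with (13) completes the proof. ∎

**Theorem 2.** Let $t=\min\{\max(5\lambda,\varepsilon),t_*\}$, $\xi=\min(\varepsilon,t)$ and $\beta=bt$. Take $Q_{2t,\beta,\beta}$ as both the pilot and the first hypothesis.

For the second hypothesis, divide $[0,1]$ into $J$ pairs of equal intervals. Independently in each pair, assign the laws $Q_{2t+\xi,\beta,\beta}$ and $Q_{2t-\xi,\beta,\beta}$ in random order. By Lemma 4, all resulting laws belong to $\mathcal P(\hat P,\varepsilon)$. The effects under the two hypotheses differ by
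$$\frac{\beta^2\xi^2}{2t(4t^2-\xi^2)}\ge\frac{b^2\xi^2}{8t}\gtrsim\min\Big\{1,\frac{B^2\varepsilon^2}{\max(\lambda,\varepsilon)}\Big\}.$$
Unless two observations fall in the same pair, the data have the same distribution under both hypotheses. The probability of that exception tends to zero as $J\to\infty$, so (i) applies.

The two laws used for (13) are within $\ell_1$ distance $\varepsilon$ of each other, so (13) also holds for a suitable pilot. Choose the pilot that gives the larger bound. ∎

**Theorem 3.** By (13) we may assume that $n$ is large. Let $X$ be uniform, and use the $d=J^p$ cubes of Section A.3. Let $\varphi$ be a smooth function supported on $[0,1]^p$, with $0<\varphi\le1$ in the interior, and let $\varphi_j$ be its rescaled copy on cube $j$.

Take $L=\lceil\log(ed)\rceil$, and apply Lemma 5 with $\eta=\eta_0/L$, so that $u_*\lesssim L$. Draw the $u_j$ independently from $\Pi_i$. With $\xi=cJ^{-s}$, use on cube $j$ the conditional law $Q_{t,\beta,\beta}$ with
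$$t=\xi u_j\varphi_j(x),\qquad\beta=\xi\varphi_j(x).$$
Since $\xi L\to0$, Lemma 4 applies at almost every $x$. The smoothness seminorm is at most a constant times $\xi J^sd^{-1}\sum_j|u_j|$. By Markov's inequality it is at most one with probability $0.99$ when $c$ is small.

The effect is
$$\Delta=-\xi\Big(\int\varphi\Big)\,\frac1d\sum_j\frac1{u_j},$$
which concentrates in two intervals separated by a constant times $\xi$. In (ii), with reference value $u=0$, we have $S\lesssim n\xi^2/d$ and thus $u_*^2S\lesssim c^2L$. Facts (i) and (ii) give $\mathcal R(\mathcal S)\gtrsim\xi\asymp(n\log n)^{-s/(2s+p)}$. ∎

### A.6 Proof of Proposition 1

(a) Under $P_*$, let $X$ be uniform and $P_x=Q_{0,0,0}$, with $U$ constant and $\Delta=0$. Under the alternative, let $P_x=Q_{\xi\sigma_x\sigma_x',\,\xi\sigma_x,\,\xi\sigma_x'}$, with independent random signs $\sigma_x,\sigma_x'$ and $\xi=c\min(1,d^{1/4}n^{-1/2})$. By Lemma 4, $\Delta=-\xi$ for every choice of signs.

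Fact (iii), with $S=3\xi^2/d$, bounds the total variation distance by $0.2$. Under $P_*$, the interval therefore contains both $0$ and $-\xi$ with probability at least $1-0.05-0.05-0.2=0.7$.

(b) Take $J\asymp n^{2/(4s+p)}$, $d=J^p$ and $\xi=cJ^{-s}$. On cube $j$ use (10) with $v=1/4$ and
$$\alpha_W=\tfrac14,\quad\alpha_Y=\pm\tfrac14,\quad\alpha_Z=\sigma_j\xi\varphi_j(x),\quad\alpha_A=\xi\varphi_j(x),\quad\tau=-\tfrac14\alpha_A\alpha_Y .$$
The $\sigma_j$ are independent random signs, and the sign of $\alpha_Y$ distinguishes the two hypotheses. The smoothness condition holds for small $c$, and (11) verifies Assumption 2. The two effects are $\mp\xi\int\varphi/16$.

Under both hypotheses the prior mean of $P_x$ is $Q_{0,0,\xi\varphi_j(x)/16}$. Apply (iii) with this reference law and $S\lesssim\xi^2/d$. Since $dn^2S^2\lesssim c^4$, both mixtures are within total variation $0.05$ of the reference. Fact (i) gives a lower bound of order $\xi\asymp n^{-2s/(4s+p)}$. ∎

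## References

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 1012–1041.

Cui, Y., Pu, H., Shi, X., Miao, W., and Tchetgen Tchetgen, E. J. (2024). Semiparametric proximal causal inference. *Journal of the American Statistical Association*, 119, 1348–1359.

Han, Y., Jiao, J., and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probability Theory and Related Fields*, 177, 1243–1294.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

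Jiao, J., Han, Y., and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64, 6672–6706.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kallus, N., Mao, X., and Uehara, M. (2021). Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Lipsitch, M., Tchetgen Tchetgen, E. J., and Cohen, T. (2010). Negative controls: A tool for detecting confounding and bias in observational studies. *Epidemiology*, 21, 383–388.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105, 987–993.

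Shi, X., Miao, W., Nelson, J. C., and Tchetgen Tchetgen, E. J. (2020). Multiply robust causal inference with double-negative control adjustment for categorical unmeasured confounding. *Journal of the Royal Statistical Society, Series B*, 82, 521–540. arXiv:1808.04906.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Wang, P., Huang, Q., Huang, J., and Zhou, Y. (2026). Simultaneous inference for proximal causal learning with weak proxies. arXiv:2605.09257.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 3702–3720.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
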